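# On Testing of Uniform Samplers by Majority Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

Samplers for Boolean constraints often come without a proof that their output is close to uniform. Chakraborty and Meel (2019) proposed to test such a sampler by running it on formulas that isolate two solutions. Their main result asserts that, given an ideal uniform generator, $\widetilde{O}(1/(\eta-\varepsilon)^4)$ samples suffice to accept every $\varepsilon$-almost-uniform sampler and to reject every non-adversarial sampler that is $\eta$-far from uniform.

We give a short proof of this result for all $0<\varepsilon<\eta\le 2$, with $O(\log(2/\delta)/(\eta-\varepsilon)^4)$ samples and error probability $\delta$. As in the original statement, only rejection needs the non-adversarial assumption. Our tester makes the same kind of queries as theirs but decides differently: it counts how often the sampler's solution beats a uniform solution in a majority vote. Both guarantees follow from one identity for the expected vote. A three-solution example shows that the decision rule printed in the original paper cannot cover all $\eta>\varepsilon$.

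## 1 Introduction

Probabilistic inference and software testing both rely on programs that draw random solutions of a set of constraints. The fastest of these programs are heuristic, so their output distribution has to be checked. Samples alone are of little help, since the number required grows with the square root of the number of solutions (Batu et al. 2013).

Chakraborty and Meel (2019) avoided this cost with their tester Barbarik. It draws one solution $x$ from the sampler and one solution $y$ from an ideal uniform generator. It then runs the sampler on a new formula that forces a choice between $x$ and $y$. Their main result, stated as their Theorems 1–3, is a tester with three properties:

1. It accepts an $\varepsilon$-almost-uniform sampler with probability at least $1-\delta$.
2. It rejects a sampler that is $\eta$-far from uniform with probability at least $1-\delta$, provided that the sampler is *non-adversarial*. This means that it chooses between $x$ and $y$ in proportion to their original probabilities.
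3. It uses $\widetilde{O}(1/(\eta-\varepsilon)^4)$ samples, whatever the formula.

The contribution of this paper is a one-page proof that such a tester exists for every $\eta>\varepsilon$. Our tester, Duel, scores $+1$ if $x$ is chosen more often than $y$, scores $-1$ if it is chosen less often, and rejects when the average score is large. The sampler is not told which of the two solutions was its own. This symmetry bounds the expected score of an almost-uniform sampler by $\varepsilon/2$, however it behaves on the new formulas. A non-adversarial sampler that is $\eta$-far has expected score at least $\eta/2-1/\sqrt{k}$, where $k$ is the number of votes per pair. Hoeffding's inequality separates the two cases.

The proof has no partition into heavy and light solutions, no bucketing and no union bound, and it never needs an individual comparison to be correct. The change of decision rule is necessary: Section 5 shows that the published rule cannot satisfy both of the first two properties at $\varepsilon=3/5$ and $\eta=2/3$.

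## 2 Notations and Preliminaries

Fix a satisfiable CNF formula $\varphi$ with variable set $S$. Let $R_\varphi$ be its set of satisfying assignments, or *witnesses*, ordered lexicographically, and let $N=|R_\varphi|$. Throughout, $0<\varepsilon<\eta\le2$ and $0<\delta<1$. The bound $\eta\le 2$ loses nothing, since no two distributions are farther apart in $\ell_1$. We set $\operatorname{sign}(0)=0$.

### 2.1 Uniform Generators

A *sampler* $\mathcal G$ is a probabilistic algorithm that returns witnesses of a given formula. The call $\mathcal A(\psi,S,\tau)$ uses $\mathcal G$ to obtain $\tau$ witnesses of $\psi$ and returns their projections on $S$. Different calls use independent randomness.

We write $p$ for the distribution on $R_\varphi$ of the witness returned by $\mathcal A(\varphi,S,1)$. Runs that return no witness do not count as samples. The tester also has an ideal generator $\mathcal U$, and $\mathcal U(\varphi,S,1)$ is uniform on $R_\varphi$.

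**Definition 1.** The sampler is *$\varepsilon$-additive almost-uniform* ($\varepsilon$-AAU) on $\varphi$ if
$$\frac{1-\varepsilon}{N}\le p(x)\le\frac{1+\varepsilon}{N}\qquad\text{for all }x\in R_\varphi .$$

**Definition 2.** The sampler is *$\eta$-far from uniform* on $\varphi$ if $\sum_{x\in R_\varphi}|p(x)-1/N|\ge\eta$.

### 2.2 Kernel Formulas

**Definition 3.** A *kernel* is a possibly randomized procedure $\mathsf{Kernel}(\varphi,\sigma_1,\sigma_2,\tau)$, where $\sigma_1,\sigma_2\in R_\varphi$ are distinct and $\tau$ is a positive integer. It returns a formula $\hat\varphi$ whose variables include $S$ and whose witnesses, projected on $S$, are exactly $\sigma_1$ and $\sigma_2$.

The formula $\varphi\wedge(\sigma_1\vee\sigma_2)$ is the simplest example. The kernel of Chakraborty and Meel pads this formula with new variables, and is specified to give each $\sigma_i$ exactly $\tau$ extensions. Our theorems hold for any fixed kernel, including theirs.

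### 2.3 Concentration

We quote one standard inequality.

**Lemma 1** (Hoeffding 1963). *Let $\bar Z$ be the average of $m$ independent random variables with values in $[-1,1]$ and common mean $\mu$. For $t>0$, each of the events $\bar Z\ge\mu+t$ and $\bar Z\le\mu-t$ has probability at most $e^{-mt^2/2}$.*

## 3 Background

Conditional sampling was introduced by Chakraborty et al. (2016) and by Canonne, Ron, and Servedio (2015). The latter test exact uniformity by finding a heavy point among samples from the distribution, finding a light point among uniform samples, and conditioning on the pair.

Chakraborty and Meel (2019) adapted this plan to almost-uniform samplers. Their soundness argument sorts the heavy witnesses into dyadic buckets, selects a bucket by averaging, and bounds the probability of pairing one of its members with a light witness. Each scale has its own sample sizes and threshold. We take from their paper the problem, the way a pair is drawn, the kernel and the non-adversarial assumption.

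Later versions of Barbarik handle weighted distributions and still look for a single pair with a large bias. Meel, Pote, and Chakraborty (2020) dispense with the buckets but require $\eta>6\varepsilon$. Pote and Meel (2022) also require a constant-factor gap between the parameters. In both analyses, the bias estimates must be accurate simultaneously.

Given a true pair-conditioning oracle, the distance to uniformity can be estimated to within $\gamma$. Canonne, Ron, and Servedio (2015) use $\widetilde O(\gamma^{-20})$ queries, and Narayanan (2021) uses a nearly optimal $\widetilde O(\gamma^{-2})$, which is fewer than we do. Both first locate a reference point and estimate its probability, and their analyses are much longer than ours. Their guarantees also presuppose correct conditional samples, so they do not by themselves give acceptance without the non-adversarial assumption.

Three ingredients of our proof have precedents.

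- **Averaging over pairs.** Narayanan (2021, Section 7 of the arXiv version) analyzes an identity tester by averaging over a pair consisting of one sampled point and one uniform point. Our soundness proof is in this spirit.
- **Hiding the origin of a sample.** Asking an untrusted party to guess where a sample came from is the idea behind the protocols for graph non-isomorphism (Goldreich, Micali, and Wigderson 1991) and statistical difference (Sahai and Vadhan 2003). Canonne et al. (2026) verify non-uniformity with constantly many samples and a prover who knows the distribution. In our tester, the sampler's own votes take the place of the prover.
- **Gini's mean difference.** The quantity $\mathsf E|f(X)-f(Y)|$ below is a classical measure of dispersion; see Cerone and Dragomir (2008) for a survey. The two bounds on it that we need are standard, and we prove them where they are used.

## 4 Duel Algorithm

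Algorithm 1 draws $m$ pairs and averages their scores. Algorithm 2 scores one pair. It passes the two witnesses to the kernel in lexicographic order, so the call does not depend on which one came from the sampler.

**Algorithm 1** $\mathsf{Duel}(\mathcal A,\mathcal U,\varepsilon,\eta,\delta,\varphi)$

1. $\gamma\leftarrow\eta-\varepsilon$; $\;k\leftarrow\lceil16/\gamma^2\rceil$; $\;m\leftarrow\lceil128\ln(1/\delta)/\gamma^2\rceil$
2. **for** $i=1$ to $m$ **do**
3. $\quad x\leftarrow\mathcal A(\varphi,S,1)$; $\;y\leftarrow\mathcal U(\varphi,S,1)$; $\;Z_i\leftarrow\mathsf{Vote}(x,y)$
4. **if** $\frac1m\sum_i Z_i>\varepsilon/2+\gamma/8$ **then return** REJECT **else return** ACCEPT

**Algorithm 2** $\mathsf{Vote}(x,y)$

1. **if** $x=y$ **then return** $0$
2. $\hat\varphi\leftarrow\mathsf{Kernel}(\varphi,\min(x,y),\max(x,y),k)$
3. $L\leftarrow\mathcal A(\hat\varphi,S,k)$
4. $B\leftarrow(\text{number of }x\text{'s in }L-\text{number of }y\text{'s in }L)/k$
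5. **return** $\operatorname{sign}(B)$

### 4.1 Theoretical Analysis

The scores $Z_i$ are independent and identically distributed, and they lie in $[-1,1]$. We first compute their mean $\mu$.

Let $f(x)=Np(x)$, and let $X,Y$ be independent and uniform on $R_\varphi$. Then $\mathsf Ef(X)=\mathsf Ef(Y)=1$. Let $s(x,y)\in[-1,1]$ be the expected value of $\mathsf{Vote}(x,y)$. The law of $L$ depends only on the unordered pair $\{x,y\}$, so $s(y,x)=-s(x,y)$ for every sampler. Hence
$$\mu=\sum_{x,y}\frac{p(x)}{N}\,s(x,y)=\mathsf E[f(X)s(X,Y)]=-\mathsf E[f(Y)s(X,Y)],$$
where the last step exchanges $X$ and $Y$. Adding the last two expressions gives
$$2\mu=\mathsf E\big[(f(X)-f(Y))\,s(X,Y)\big].\tag{1}$$

#### Completeness

**Theorem 1.** *If $\mathcal G$ is $\varepsilon$-AAU on $\varphi$, then* Duel *accepts with probability at least $1-\delta$.*

*Proof.* The variables $a=f(X)-1$ and $b=f(Y)-1$ are independent, have mean zero, and lie in $[-\varepsilon,\varepsilon]$. Expanding $(\varepsilon-a)(\varepsilon+b)\ge0$ and $(\varepsilon+a)(\varepsilon-b)\ge0$ gives $|a-b|\le\varepsilon-ab/\varepsilon$. Since $|s|\le1$ and $\mathsf E[ab]=0$, identity (1) yields
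$$2\mu\le\mathsf E|a-b|\le\varepsilon .$$
Rejection therefore requires the average score to exceed $\mu+\gamma/8$. By Lemma 1, this has probability at most $e^{-m\gamma^2/128}\le\delta$. $\square$

#### Soundness

The following is the assumption of Chakraborty and Meel (2019, Definition 8). Meel, Pote, and Chakraborty (2020, Definition 9) restate it under the name *subquery consistency*.

**Definition 4.** The sampler is *non-adversarial* on $\varphi$ if the following holds for every $\tau$ and all distinct $\sigma_1,\sigma_2\in R_\varphi$ with $p(\sigma_1)+p(\sigma_2)>0$. For $\hat\varphi\leftarrow\mathsf{Kernel}(\varphi,\sigma_1,\sigma_2,\tau)$, the list $\mathcal A(\hat\varphi,S,\tau)$ consists of $\tau$ independent samples from $p$ conditioned on $\{\sigma_1,\sigma_2\}$.

**Theorem 2.** *If $\mathcal G$ is non-adversarial and $\eta$-far from uniform on $\varphi$, then* Duel *rejects with probability at least $1-\delta$.*

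*Proof.* We first show that for all $x,y\in R_\varphi$,
$$(f(x)-f(y))\,s(x,y)\ \ge\ |f(x)-f(y)|-\frac{f(x)+f(y)}{\sqrt k}.\tag{2}$$
This is immediate if $f(x)=f(y)$. Otherwise Definition 4 applies, and $B$ is the average of $k$ independent $\pm1$ variables with mean
$$\beta=\frac{f(x)-f(y)}{f(x)+f(y)}.$$
Thus $\mathsf E|B|\ge|\beta|$ and $\mathsf E|B-\beta|\le\sqrt{\operatorname{Var}B}\le1/\sqrt k$. Taking expectations in
$$\beta\operatorname{sign}(B)=|B|-(B-\beta)\operatorname{sign}(B)\ \ge\ |B|-|B-\beta|$$
gives $\beta\,s(x,y)\ge|\beta|-1/\sqrt k$. Multiplying by $f(x)+f(y)$ proves (2).

Now substitute (2) into (1), and move the expectation over $Y$ inside the absolute value:
$$2\mu\ \ge\ \mathsf E|f(X)-f(Y)|-\frac2{\sqrt k}\ \ge\ \mathsf E|f(X)-1|-\frac2{\sqrt k}\ \ge\ \eta-\frac\gamma2 .$$
The last step uses $\mathsf E|f(X)-1|=\sum_x|p(x)-1/N|\ge\eta$ and $k\ge16/\gamma^2$. Hence $\mu\ge\varepsilon/2+\gamma/4$, and acceptance requires the average score to be at most $\mu-\gamma/8$. By Lemma 1, this has probability at most $\delta$. $\square$

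#### Query Complexity

**Theorem 3.** *For every sampler and every formula $\varphi$,* Duel *draws $O\big(\log(2/\delta)/(\eta-\varepsilon)^4\big)$ samples.*

*Proof.* Each of the $m$ rounds draws at most $k+1$ samples from $\mathcal G$ and one from $\mathcal U$. Since $\gamma\le2$, we have $k+2\le28/\gamma^2$ and $m\le(128\ln(1/\delta)+4)/\gamma^2$. $\square$

## 5 Evaluation

The proof is now complete. This section compares Duel with Barbarik analytically; we have not run experiments.

### 5.1 Analysis of the Original Decision Rule

Barbarik (Chakraborty and Meel 2019, Algorithm 1) performs a sequence of trials. A trial picks two distinct witnesses, draws $n$ samples from their kernel formula, and rejects if $|B|>c$, where $B$ is the difference of the two empirical frequencies. The number of trials, and the values of $n$ and $c$ in each, depend only on $\varepsilon$, $\eta$ and $\delta$.

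**Proposition 1.** *Let $\varepsilon=3/5$, $\eta=2/3$ and $\delta<1/2$, and let $\varphi$ have three witnesses. Suppose the kernel gives both witnesses equally many extensions, as Barbarik specifies. Then no tester of the form just described has both of the following properties on $\varphi$:*

1. *it accepts, with probability at least $1-\delta$, every sampler that is $\varepsilon$-AAU on all formulas;*
2. *it rejects, with probability at least $1-\delta$, every sampler that is non-adversarial and $\eta$-far from uniform on $\varphi$.*

*Proof.* We define two samplers. Both return independent samples and extend a chosen projection uniformly. Both are uniform on every formula not mentioned in their description.

- $\mathcal G_1$ has distribution $(2/3,1/6,1/6)$ on $\varphi$ and follows the conditional distribution on each kernel formula of $\varphi$. It is non-adversarial and $2/3$-far from uniform. In each trial, $|\mathsf EB|$ is $0$ or $3/5$, depending on the pair.
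- $\mathcal G_2$ is uniform on $\varphi$. On each kernel formula of $\varphi$, it gives probability $4/5$ to the smaller projection and $1/5$ to the larger. It is $3/5$-AAU on all formulas. In each trial, $|\mathsf EB|=3/5$.

Compare the probability of the event $n|B|=t$ at mean $\pm3/5$ with its probability at mean $0$. The ratio is $(4/5)^n(2^t+2^{-t})/2$, which increases with $t\ge0$. So $|B|>c$ is at least as likely at mean $\pm3/5$ as at mean $0$.

Whatever pairs are picked, $\mathcal G_1$ therefore passes each trial with at least the probability that $\mathcal G_2$ does. It follows that $\mathcal G_1$ is accepted with at least the probability that $\mathcal G_2$ is. The two properties would then give $\delta\ge1-\delta$, a contradiction. $\square$

The discrepancy can be traced to the published soundness proof. Its Claim 1 supplies deviations in units of $(\eta+\varepsilon)/4$, while the next step uses $(\eta+\varepsilon)/2$. Meel, Pote, and Chakraborty (2020) later quote Barbarik's complexity as $\widetilde O(1/(\eta-2\varepsilon)^4)$. Theorems 1–3 imply that bound for $\eta>2\varepsilon$, and they also cover the whole range $\eta>\varepsilon$ that was first announced.

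Outside their numbered theorems, Chakraborty and Meel describe returning, on rejection, a kernel formula on which the sampler is $\eta$-far from uniform. Duel does not return such a formula, and in general none exists: $\mathcal G_1$ is within $3/5<\eta$ of uniform on every kernel formula.

### 5.2 Sample Requirement of Duel

The original experiments use $\varepsilon=0.6$, $\eta=0.9$ and $\delta=0.1$. These values give $k=178$ and $m=3275$, so Duel draws at most $586{,}225$ samples from the sampler and $3275$ from $\mathcal U$. The count reported for an accepting run of Barbarik is $1{,}729{,}750$. On the other hand, Barbarik stops at its first failed trial and can reject far sooner, whereas Duel always completes its $m$ rounds.

## 6 Conclusion

Given an ideal uniform generator, the average of majority votes on random pairs separates $\varepsilon$-almost-uniform samplers from non-adversarial samplers that are $\eta$-far from uniform. It does so for every $\eta>\varepsilon$ with $O(\log(2/\delta)/(\eta-\varepsilon)^4)$ samples, and both directions rest on identity (1). We leave open whether the exponent can be lowered to $2$, as it can with a true conditioning oracle, while keeping completeness free of the non-adversarial assumption.
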